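\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\col}{col}

\title{A Random-subspace Ellipsoid Method and the Price of Small Subspaces
in Sampled Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ellipsoidal trust region lets a random-subspace method carry directional
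information between iterations. We study how fast such information can be
gathered when a new convex Lipschitz sample of the objective is evaluated
exactly in each round, and the samples have a common minimizer and known
optimal values. Our method builds a linear model in a random $p$-dimensional
subspace, contracts the ellipsoid along the resulting step, and expands it
globally. If the samples depend on only $r$ directions and $2\le p\le r$, then
with high probability at most $\widetilde{\mathcal O}(r^3/p)$ rounds have error
above $\epsilon$; accuracy and conditioning enter only through logarithms. For
$p\ge3$, under a growth condition that holds for every norm of a consistent
affine residual, the bound improves to $\mathcal O(r^3/p^2)$ times one
logarithm. We prove a matching lower bound for all methods that observe each
sample on a $p$-dimensional affine subspace, chosen adaptively before that
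sample is revealed. For consistent Gaussian least squares with sufficiently
large rank bound $r$, condition number bound $\kappa\ge r^{10}$, and
$4\le p\le r/10$, reducing the objective from $1$ to $1/5$ takes
$\Theta(r^3p^{-2}\log\kappa)$ rounds in the worst case. At $p+1$ evaluations per
round, a small subspace therefore loses a factor of order $r/p$. The lower
bound does not apply to a single deterministic objective.
\end{abstract}

\noindent\textbf{Keywords} Derivative-free optimization $\cdot$ Randomized
subspace methods $\cdot$ Ellipsoid method $\cdot$ Lower complexity bounds

\noindent\textbf{Mathematics Subject Classification} 90C56 $\cdot$ 90C25
$\cdot$ 90C60

\section{Introduction}

The problem studied in this paper is
\begin{equation*}
\min_{\bm x\in\RR^n} f(\bm x):=\EE[F(\bm x;\xi)],
\end{equation*}
where every sample $F(\cdot;\xi)$ is convex and is accessible only through its
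values. A new sample is drawn in each round and may be evaluated at several
points. This type of access is known as common random numbers or multi-point
feedback \cite{adx,djww}. We suppose that the samples have a common minimizer,
as happens for a consistent system of equations. A deterministic objective is a
special case. We also allow the samples to depend on only $r\le n$ unknown
directions, and we call $r$ the rank.

Random-subspace methods for derivative-free optimization model the objective in
a subspace of dimension $p$, at a cost of about $p$ evaluations for a linear
model \cite{cr23,chw24}. Their standard evaluation bounds do not improve as $p$
grows \cite{cr26,css26}, and an analysis of the expected decrease per evaluation
favors $p=1$ \cite{hrr}. These results use a fixed Euclidean geometry, and the
complexity bounds depend polynomially on the Lipschitz constants.

Chen and Xie \cite{retro} recently proposed to learn the geometry. Their method,
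RETRO, combines a global rescaling of an ellipsoidal trust region with a change
inside the sampled subspace, and it can draw the next subspace from the metric
of the ellipsoid. The eigenvalues of the shape matrix are clipped, and the
resulting $\mathcal O(\epsilon^{-2})$ bound for smooth nonconvex problems has
the same order as the bound for a ball. Their experiments nevertheless show a
gain, which is largest for $p=r$ and fades as $r/p$ increases. This raises two
questions. Can an ellipsoid that is updated from subspace information alone
remove the polynomial dependence on conditioning? If so, how does the time
required depend on $p$ and $r$?

We address both questions for sampled convex problems with the Random-Subspace
Ellipsoid Method (RSEM). It keeps the metric-guided sampling and the two-level
update of \cite{retro}, but it has no clipping and no acceptance test. Every
iteration contracts the ellipsoid along the step and then expands it globally by
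slightly less than is needed to restore its volume. Let $L$ be the logarithm of
the problem parameters defined in Theorem~\ref{thm:samples}. For Lipschitz
samples with known optimal values and any fixed confidence level, we obtain the
following results.
\begin{enumerate}
\item For $2\le p\le r$, at most $\mathcal O(r^2(r+\log L)L/p)$ rounds have
error above $\epsilon$. Neither smoothness nor strong convexity is needed.
\item For $3\le p\le r$, under a growth condition with constant $K$, the bound
is $\mathcal O((r^3/p^2+Kr^2/p)L)$. Norms of consistent affine residuals have
$K=1$.
\item The term $r^3L/p^2$ is optimal, including its logarithm, for large $r$,
$4\le p\le r/10$, and $L$ at least a sufficiently large multiple of $\log r$.
The lower bound holds already for consistent least squares. It covers methods
with unlimited memory that choose each subspace arbitrarily before seeing the
sample, and then observe the entire restriction of the sample to that subspace
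(Theorem~\ref{thm:sharp}).
\end{enumerate}
On these ill-conditioned problems, the optimal number of rounds thus falls
quadratically with $p$, and the number of evaluations keeps falling until $p$ is
proportional to the rank. To our knowledge, no matching bounds in the subspace
dimension were previously available in this regime.

For $p=n$, our two step rules are versions of classical methods. One is the
ellipsoid method \cite{ny}. The other is Shor's space dilation method with a
Polyak step, and our growth condition is the one used in its analysis
\cite[Chapter~3]{shor}. Cutting-plane methods can be run from function values
with $\widetilde{\mathcal O}(n^2)$ evaluations \cite{protasov,lsv}, but they
spend about $n$ evaluations of one function on each cut. Lee and Valiant
\cite{lv} minimize sampled star-convex functions with a common center using one
evaluation per sample, with a polynomial bound whose exponent is not optimized.
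Lattimore and Gy\"orgy \cite{lg} adapt a Gaussian search distribution from
single noisy evaluations, with polynomial dependence on $1/\epsilon$. Other
recent ellipsoidal methods use full-space quadratic models \cite{matro} or
ellipsoidal smoothing \cite{sr26}.

The factor $p^2/n^2$ also governs covariance estimation from nonadaptive random
projections \cite{aks}, where a second-moment identity similar to ours is used.
Our lower bound builds on Rajaraman and Han \cite{rh}, who treat single
evaluations with additive noise. We take from their work the hidden valley and
the idea of controlling a partial trace of the posterior Fisher information
through a Sobolev-type inequality. Here the observations form a correlated
vector whose covariance carries the signal. We handle them with a matrix Hardy
inequality, which yields both the factor $p^2$ and the factor $\log\kappa$.

Our results have limits. For one deterministic convex function, the methods of
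\cite{protasov,lsv} have better bounds than ours for small $p$, so sampling is
essential to the lower bound. Our conclusion about $p$ and $r$ agrees with the
experiments of \cite{retro}, but it is not a theorem about RETRO or about those
deterministic tests. Without the growth condition, our upper and lower bounds
differ by a factor of about $p$.

Section~\ref{sec:framework} presents RSEM and its model construction.
Section~\ref{sec:analysis} proves the upper bounds. Section~\ref{sec:lower}
proves the lower bound and determines the effect of the subspace dimension.
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Vectors and matrices are set in boldface, and $\preceq$ is the semidefinite
order. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the
Frobenius norm, and $\|\bm x\|_{\bm S}^2:=\bm x^\top\bm S\bm x$. We write
$\bm A^+$ for the pseudoinverse, $\col(\bm A)$ for the column space, and $\bm1$
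for the all-one vector. The closed ball with center $\bm x$ and radius $\rho$ is
$\mathcal B(\bm x;\rho)$, and $\vrad(D)$ is the radius of a ball with the same
volume as $D$. The letters $c$ and $C$ denote positive absolute constants that
may change between occurrences. Logarithms are natural, and
$\widetilde{\mathcal O}$ hides logarithmic factors. Evaluations and arithmetic
are exact.

\section{Random-subspace ellipsoid framework}\label{sec:framework}

We first describe RSEM for an abstract sequence of cutting planes, each of which
is seen only through a random subspace. We then show how function values supply
this information.

\subsection{Ellipsoidal geometry}

The state of the method is a point $\bm x$ and a shape matrix $\bm S\succ0$,
which define
\begin{equation*}
\mathcal T(\bm x;\bm S):=\{\bm y\in\RR^n:\|\bm y-\bm x\|_{\bm S}\le1\}.
\end{equation*}
The method looks for a fixed target set $\mathcal X\subseteq\RR^n$.

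\begin{definition}
A vector $\bm g\ne\bm0$ is a \emph{cut} for $\mathcal X$ at $\bm x$ if
$\bm g^\top(\bm x-\bm y)\ge0$ for all $\bm y\in\mathcal X$. It has \emph{depth}
$h>0$ with \emph{ratio} $K\ge1$ if $h\le\bm g^\top(\bm x-\bm y)\le Kh$ for all
$\bm y\in\mathcal X$.
\end{definition}

Following \cite{retro}, we draw a Haar-uniform $\bm U\in\RR^{n\times p}$ with
orthonormal columns and use the subspace spanned by
$\bm A:=\bm S^{-1/2}\bm U$. The method sees only an approximation
$\widehat{\bm g}\in\RR^p$ of $\bm A^\top\bm g$. Over the section of
$\mathcal T(\bm x;\bm S)$ by $\bm x+\col(\bm A)$, the corresponding linear model
is minimized at $\bm x-\bm A\widehat{\bm g}/\|\widehat{\bm g}\|$.

\subsection{Subspace alignment}

The analysis in \cite{retro} uses the length of the projected gradient. To learn
a shape, we also need the second moment of its direction. For $2\le p\le n$,
define
\begin{equation*}
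\beta:=\frac{p-1}{n-1},\qquad\text{so that}\qquad
\frac1n\le\frac p{2n}\le\beta\le\frac pn .
\end{equation*}

\begin{lemma}\label{lem:direction}
Let $\bm v$ be a fixed unit vector, $Z:=\|\bm U^\top\bm v\|^2$, and
$\bm u:=\bm U\bm U^\top\bm v/\sqrt Z$. Then
\begin{equation*}
\EE[\bm u\mid Z]=\sqrt Z\,\bm v,\qquad
\EE[\bm u\bm u^\top]=\beta\bm v\bm v^\top+\frac{1-\beta}{n}\bm I,\qquad
\EE\sqrt Z\ge\sqrt{\beta/2}.
\end{equation*}
If $p\ge3$, then $\EE[1/Z]=(n-2)/(p-2)$. If $\|\bm w\|\le1$, then
$\EE(\bm u^\top\bm w)^4\le C(\beta^2(\bm v^\top\bm w)^4+n^{-2})$.
\end{lemma}

\begin{proof}
We have $Z\sim\mathrm{Beta}(p/2,(n-p)/2)$ for $p<n$, and $Z=1$ for $p=n$. This
gives $\EE Z=p/n$, $\EE Z^2\le2p^2/n^2$, and the formula for $\EE[1/Z]$. By
H\"older's inequality,
$\EE\sqrt Z\ge(\EE Z)^{3/2}(\EE Z^2)^{-1/2}\ge\sqrt{p/(2n)}$.

Next, $\bm u^\top\bm v=\sqrt Z$, and the law of $\bm U$ is invariant under
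orthogonal maps that fix $\bm v$. We may therefore write
$\bm u=\sqrt Z\bm v+\sqrt{1-Z}\,\bm\zeta$, where $\bm\zeta$ is uniform on the
unit sphere of $\bm v^\perp$ and independent of $Z$. The remaining claims follow
from $\EE\bm\zeta=\bm0$,
$\EE[\bm\zeta\bm\zeta^\top]=(\bm I-\bm v\bm v^\top)/(n-1)$, and
$\EE(\bm\zeta^\top\bm w)^4\le3/(n^2-1)$.
\end{proof}

On average, a fraction $\beta$ of a contraction along $\bm u$ thus acts along
the unseen cut. The rest is isotropic and can be canceled by a global expansion.

\subsection{Algorithm}

RSEM is stated in Algorithm~\ref{alg}. It has a contraction parameter
$\alpha\in(0,\beta/4]$, from which we define
\begin{equation}\label{eq:parameters}
\gamma:=\frac{\alpha}{n}\Bigl(1-\frac\beta2\Bigr),\qquad
\omega:=\frac{\alpha\beta}{n},\qquad
\varrho:=\frac{\omega}{520}.
\end{equation}
Here $\gamma$ controls the global expansion, $\omega$ will be the convergence
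rate, and $\varrho$ is the required relative accuracy of $\widehat{\bm g}$. We
consider two step rules:
\begin{align}
\eta_k&=\frac{p-2}{n-2}\,\frac{h_k}{\|\widehat{\bm g}_k\|},
&&\text{if $p\ge3$ and a depth $h_k$ is known},\tag{P}\label{rule:P}\\
\eta_k&=2\alpha\sqrt\beta,
&&\text{for arbitrary cuts}.\tag{F}\label{rule:F}
\end{align}

\begin{algorithm}[ht]
\caption{RSEM: Random-Subspace Ellipsoid Method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bm x_0$, $R>0$, $2\le p\le n$, $0<\alpha\le\beta/4$, and a step rule.
\STATE Set $\bm S_0=(2R)^{-2}\bm I$.
\FOR{$k=0,1,2,\ldots$, as long as a cut $\bm g_k$ at $\bm x_k$ is supplied}
\STATE Draw a Haar-uniform $\bm U_k\in\RR^{n\times p}$ and set
$\bm A_k=\bm S_k^{-1/2}\bm U_k$.
\STATE Obtain $\widehat{\bm g}_k\approx\bm A_k^\top\bm g_k$ and set
$\bm d_k=\bm A_k\widehat{\bm g}_k/\|\widehat{\bm g}_k\|$.
\STATE Set $\bm x_{k+1}=\bm x_k-\eta_k\bm d_k$.
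\STATE Set $\bm S_{k+1}=(1-\gamma)(\bm S_k+\alpha\bm S_k\bm d_k\bm d_k^\top\bm S_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Ellipsoid update}

Write $\mathcal T_k:=\mathcal T(\bm x_k;\bm S_k)$. Although its shape is random,
its volume decreases deterministically.

\begin{lemma}\label{lem:volume}
After $k$ iterations, $\vrad(\mathcal T_k)\le2Re^{-k\omega/8}$.
\end{lemma}

\begin{proof}
Since $\|\bm d_k\|_{\bm S_k}=1$, each iteration increases $\log\det\bm S_k$ by
\begin{equation*}
\log(1+\alpha)+n\log(1-\gamma)
\ge\alpha-\frac{\alpha^2}2-n\gamma-n\gamma^2
\ge\frac{\alpha\beta}2-\alpha^2\ge\frac{n\omega}4 .
\end{equation*}
The claim follows from $\vrad(\mathcal T_k)=(\det\bm S_k)^{-1/(2n)}$.
\end{proof}

The gain $\alpha\beta/2$ competes with the loss $\alpha^2$, so the best rate
offered by this estimate is of order $\beta^2/n$. This is the origin of the term
$n^3/p^2$.

\subsection{Model construction}\label{subsec:model}

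Let $F_t$ be the sample in round $t$. For the upper bounds, the samples need not
be independent or identically distributed. Each $F_t$ may depend on the whole
past, including the current point, but not on the random draws made by the
method in round $t$.

\begin{assumption}\label{ass:samples}
Every $F_t$ is convex and $G$-Lipschitz. There is a fixed
$\bm x^*\in\mathcal B(\bm x_0;R)$ with $F_t(\bm x^*)\le0$ for all $t$. The
tolerance satisfies $0<\epsilon\le GR$.
\end{assumption}

\begin{assumption}\label{ass:growth}
There is $K\ge1$ such that
$\nabla F_t(\bm z)^\top(\bm z-\bm x^*)\le K\max\{F_t(\bm z),\epsilon\}$
wherever the gradient exists.
\end{assumption}

Samples with a common minimizer and known optimal values satisfy
$F_t(\bm x^*)\le0$ once those values are subtracted.
Assumption~\ref{ass:growth} is needed only for rule \eqref{rule:P}. It holds
with $K=1$ for any norm of an affine residual that vanishes at $\bm x^*$, and
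with $K=2$ for a sum of Huber losses of such residuals. Squared residuals are
handled by taking square roots of the observed values.

In each round, we evaluate $F_t$ at the current point $\bm x$. If
$F_t(\bm x)\le\epsilon$, the state is left unchanged. Otherwise the round is
called \emph{active}, and we perform one iteration of RSEM. Set
$\rho:=\epsilon/(8G)$, draw $\bm z$ uniformly from $\mathcal B(\bm x;\rho)$
independently of $\bm U$, and use
\begin{equation}\label{eq:model}
h:=\frac{F_t(\bm x)}2,\qquad
\widehat g_j:=\frac{F_t(\bm z+\sigma\bm a_j)-F_t(\bm z)}{\sigma},
\quad j=1,\ldots,p,
\end{equation}
where $\bm a_j$ is the $j$-th column of $\bm A$. An active round uses $p+2$
evaluations. Randomizing the base point to avoid kinks follows \cite{lsv}.

\begin{proposition}\label{prop:model}
Suppose that Assumption~\ref{ass:samples} holds and that round $t$ is active.
Almost surely, $\bm g:=\nabla F_t(\bm z)$ exists and is a cut for
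$\mathcal B(\bm x^*;\rho)$ at $\bm x$. Under Assumption~\ref{ass:growth}, it has
depth $h$ with ratio $3K$. For every $\delta'\in(0,1)$, one can compute
$\sigma>0$ from the state and the parameters such that
$\|\widehat{\bm g}-\bm A^\top\bm g\|\le\varrho\|\bm A^\top\bm g\|$ with
conditional probability at least $1-\delta'$.
\end{proposition}

\begin{proof}
For $\bm y\in\mathcal B(\bm x^*;\rho)$, the quantities
$\bm g^\top(\bm x-\bm y)$ and $\bm g^\top(\bm z-\bm x^*)$ differ by at most
$2G\rho=\epsilon/4$. Also, $|F_t(\bm z)-F_t(\bm x)|\le\epsilon/8$ and
$F_t(\bm x)>\epsilon$. Convexity gives
$\bm g^\top(\bm x-\bm y)\ge F_t(\bm x)-3\epsilon/8\ge h$, and
Assumption~\ref{ass:growth} gives
$\bm g^\top(\bm x-\bm y)\le(9K/8+1/4)F_t(\bm x)\le3Kh$.

By convexity, each error $e_j:=\widehat g_j-\bm a_j^\top\bm g$ is nonnegative.
Its mean given $\bm U$ is the forward-difference error for the average of $F_t$
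over balls of radius $\rho$, whose gradient is $(nG/\rho)$-Lipschitz. Hence
$\EE\|\bm e\|\le pnG\sigma\|\bm S^{-1}\|/(2\rho)$. On the other hand,
$\|\bm A^\top\bm g\|=\sqrt Z\|\bm S^{-1/2}\bm g\|$, where $Z>0$ has the law in
Lemma~\ref{lem:direction}. Since $\bm g^\top(\bm x-\bm x^*)\ge\epsilon/2$,
\begin{equation*}
\|\bm S^{-1/2}\bm g\|\ge
b:=\frac{\epsilon}{2\|\bm S\|^{1/2}(\|\bm x-\bm x_0\|+R)} .
\end{equation*}
Choose $z_0>0$ with $\PP(Z<z_0)\le\delta'/2$. Then choose $\sigma$ so that the
bound on $\EE\|\bm e\|$ is at most $\delta'\varrho b\sqrt{z_0}/2$, and apply
Markov's inequality.
\end{proof}

\section{Convergence and complexity analysis}\label{sec:analysis}

A projected cut need not be valid, so the ellipsoid may lose target points. We
show that each target point is nevertheless unlikely to move far from the center
in the current metric. Since the volume tends to zero, the supply of cuts must
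end.

Let $N\in\{0,1,\ldots,\infty\}$ be the number of cuts supplied, and freeze the
state after $N$ iterations. Let $\mathcal F_{k-1}$ contain everything determined
before $\bm U_k$ is drawn, including whether $N>k$. We write $\EE_k$ for
expectation conditional on $\mathcal F_{k-1}$.

\begin{assumption}\label{ass:cuts}
The set $\mathcal X\subseteq\mathcal B(\bm x_0;R)$ is a fixed Borel set with
$\vrad(\mathcal X)=\rho>0$. For every $k<N$, the vector $\bm g_k$ is an
$\mathcal F_{k-1}$-measurable cut for $\mathcal X$ at $\bm x_k$, and
$\|\widehat{\bm g}_k-\bm A_k^\top\bm g_k\|\le\varrho\|\bm A_k^\top\bm g_k\|$.
\end{assumption}

\subsection{A single iteration}

Fix $\bm y\in\mathcal X$ and let $V_k:=\|\bm x_k-\bm y\|_{\bm S_k}^2$. For an
iteration $k<N$, define
\begin{equation*}
\bm w:=\bm S_k^{1/2}(\bm x_k-\bm y),\qquad
\bm v:=\frac{\bm S_k^{-1/2}\bm g_k}{\|\bm S_k^{-1/2}\bm g_k\|},\qquad
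a:=\bm v^\top\bm w\in[0,\sqrt{V_k}].
\end{equation*}
Let $Z$ and $\bm u$ be as in Lemma~\ref{lem:direction}, and put
$X:=\bm u^\top\bm w$. Let $\eta$ be the step length that the chosen rule would
give if $\widehat{\bm g}_k$ were exact.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass:cuts}, for either step rule,
\begin{equation}\label{eq:step}
V_{k+1}=(1-\gamma)\bigl[V_k+\alpha X^2+(1+\alpha)(\eta^2-2\eta X)\bigr]+e,
\qquad|e|\le13\varrho(V_k+\eta^2).
\end{equation}
Consequently,
\begin{equation}\label{eq:drift}
\EE_kV_{k+1}\le\Bigl(1-\frac\omega2\Bigr)V_k
+(1-\gamma)\bigl[\alpha\beta a^2+(1+\alpha)\EE_k(\eta^2-2\eta X)\bigr]
+\EE_k|e| .
\end{equation}
\end{lemma}

\begin{proof}
The unit vector $\widetilde{\bm u}:=\bm S_k^{1/2}\bm d_k$ satisfies
\begin{equation*}
V_{k+1}=(1-\gamma)\bigl[\|\bm w-\eta_k\widetilde{\bm u}\|^2
+\alpha(\widetilde{\bm u}^\top\bm w-\eta_k)^2\bigr].
\end{equation*}
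Expanding gives the first term of \eqref{eq:step}, with
$(\widetilde{\bm u},\eta_k)$ in place of $(\bm u,\eta)$. The accuracy assumption
gives $\|\widetilde{\bm u}-\bm u\|\le2\varrho$ and
$|\eta_k-\eta|\le2\varrho\eta$. Since $\alpha\le1/4$, the replacement changes the
bracket by at most
\begin{equation*}
\varrho V_k+\tfrac{15}2\varrho\eta^2+10\varrho\eta\sqrt{V_k}
\le13\varrho(V_k+\eta^2).
\end{equation*}
For \eqref{eq:drift}, use $\EE_kX^2=\beta a^2+(1-\beta)V_k/n$ and
$(1-\gamma)(1+\alpha(1-\beta)/n)\le1-\omega/2$.
\end{proof}

\subsection{Counting iterations}

The term $\alpha\beta a^2$ in \eqref{eq:drift} is the cost of contracting along
a direction in which the target is far away. When the depth of the cut is known,
the step pays for this cost even for a large $\alpha$.

\begin{theorem}\label{thm:P}
Suppose that Assumption~\ref{ass:cuts} holds, $3\le p\le n$, and every cut has a
known $\mathcal F_{k-1}$-measurable depth $h_k$ with ratio $K$. Run RSEM with
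rule \eqref{rule:P} and $\alpha=\min\{\beta/4,1/(2K)\}$. Then, for every $k$,
\begin{equation*}
\PP(N\ge k)\le\frac{2R^2}{\rho^2}e^{-k\omega/4},
\qquad\text{where}\qquad
\frac1\omega\le\max\Bigl\{\frac{16n^3}{p^2},\frac{4Kn^2}{p}\Bigr\}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\theta:=(p-2)/(n-2)\ge\beta/2$ and
$a_0:=h_k/\|\bm S_k^{-1/2}\bm g_k\|$. Then $a_0\le a\le Ka_0$ and
$\eta=\theta a_0/\sqrt Z$. Lemma~\ref{lem:direction} gives
$\EE_k[\eta X]=\theta a_0a$ and $\EE_k\eta^2=\theta a_0^2\le V_k$. Hence
\begin{equation*}
\EE_k(\eta^2-2\eta X)\le-\theta a_0a\le-\frac{\beta a^2}{2K}\le-\alpha\beta a^2 .
\end{equation*}
The bracket in \eqref{eq:drift} is therefore nonpositive, and
$\EE_k|e|\le26\varrho V_k\le\omega V_k/2$. It follows that
$\EE V_k\le V_0\le1/4$ for every $\bm y\in\mathcal X$.

Among all sets with the volume of $\mathcal X$, the average of
$\|\bm x_k-\bm y\|_{\bm S_k}^2$ is smallest on a concentric dilate of
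$\mathcal T_k$. On the event $\{N\ge k\}$, Lemma~\ref{lem:volume} thus shows
that the average of $V_k$ over $\bm y\in\mathcal X$ is at least
\begin{equation*}
\frac n{n+2}\,\frac{\rho^2}{\vrad(\mathcal T_k)^2}
\ge\frac{\rho^2}{8R^2}e^{k\omega/4}.
\end{equation*}
Fubini's theorem and Markov's inequality give the tail bound. The bound on
$1/\omega$ follows from $\beta\ge p/(2n)$.
\end{proof}

For arbitrary cuts, we know only that $a\le1$ while the target point is inside
the ellipsoid. We therefore use a smaller $\alpha$ and bound the probability
that the point ever leaves.

\begin{theorem}\label{thm:F}
There is an absolute constant $c_0>0$ with the following property. Suppose that
Assumption~\ref{ass:cuts} holds and $2\le p\le n$. Let $\delta\in(0,1)$ and
$\ell:=\log(4R/\rho)$. Run RSEM with rule \eqref{rule:F} and
$\alpha=c_0/(n+\log(\ell/\delta))$. Then, with probability at least $1-\delta$,
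\begin{equation*}
N\le C\,\frac{n^2}{p}\bigl(n+\log(\ell/\delta)\bigr)\ell .
\end{equation*}
\end{theorem}

\begin{proof}
Take $c_0\le1/100$, so that $\alpha\le1/(100n)\le\beta/4$. Fix
$\bm y\in\mathcal X$, consider an iteration with $V_k\le1$, and put
$D:=V_{k+1}-V_k$. By Lemma~\ref{lem:direction},
$\EE_k[2\eta X]\ge2\alpha\beta a$. Moreover,
$(1+\alpha)\eta^2\le5\alpha^2\beta\le\omega/20$ and
$|e|\le26\varrho=\omega/20$. Since $a\le1$, Lemma~\ref{lem:step} gives
\begin{equation*}
\EE_kD\le-\frac{\omega V_k}2-\frac{\alpha\beta a}2+\frac\omega{10},
\qquad
|D|\le\alpha\Bigl(5\sqrt\beta|X|+X^2+\frac2n\Bigr)\le7\alpha .
\end{equation*}
The second and fourth moments in Lemma~\ref{lem:direction}, together with
$1/n\le\beta$, then give $\EE_kD^2\le C_1\alpha(\alpha\beta a+\omega)$ for an
absolute constant $C_1\ge1$.

Set $\lambda:=1/(40C_1\alpha)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
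$\EE_ke^{\lambda D}\le1+\lambda\omega(1/8-V_k/2)$. Since $se^{-s}\le1$ for all
real $s$,
\begin{equation*}
\EE_ke^{\lambda V_{k+1}}
\le e^{\lambda V_k}+\frac\omega2\lambda\Bigl(\frac14-V_k\Bigr)e^{\lambda V_k}
\le e^{\lambda V_k}+\omega e^{\lambda/4}.
\end{equation*}
Stop the process when $V_k$ first exceeds one. As $V_0\le1/4$, Markov's
inequality gives
$\PP(\bm y\notin\mathcal T_k)\le(1+k\omega)e^{-3\lambda/4}$.

Now take $k=\lceil8\ell/\omega\rceil$. On $\{N\ge k\}$,
Lemma~\ref{lem:volume} gives $\vrad(\mathcal T_k)\le\rho/2$, so at least half of
the volume of $\mathcal X$ lies outside $\mathcal T_k$. Averaging over $\bm y$
yields $\PP(N\ge k)\le20\ell e^{-3\lambda/4}$. This is at most $\delta$ for
$c_0=1/(160C_1)$. Finally, $1/\omega\le2n^2/(\alpha p)$.
\end{proof}

When $\log(\ell/\delta)\le n$, Theorem~\ref{thm:F} uses $\mathcal O(n^3\ell)$
scalar measurements of cuts for every $p\ge2$. This is the same order as for the
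classical ellipsoid method, which reads $\mathcal O(n^2\ell)$ cuts in full.

\subsection{Sampled objectives of low rank}

We say that the samples have rank at most $r$ if there is a fixed, unknown
$\bm B\in\RR^{n\times r}$ with orthonormal columns such that every $F_t(\bm x)$
depends only on $\bm B^\top\bm x$. We use a random embedding, as in
\cite{wang,co}. Draw $\bm M\in\RR^{n\times r}$ once, with independent standard
normal entries, and apply the method of Subsection~\ref{subsec:model} in $\RR^r$
to the functions $\bm y\mapsto F_t(\bm x_0+\bm M\bm y)$.

\begin{theorem}\label{thm:samples}
Suppose that Assumption~\ref{ass:samples} holds and that the samples have rank
at most $r$, with $r$, $G$, and $R$ known. Let $\delta\in(0,1)$ and
$L:=\log(erGR/(\epsilon\delta))$. With parameters chosen as above, the following
bounds on the total number of active rounds hold with probability at least
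$1-\delta$.
\begin{enumerate}
\item[(i)] If $3\le p\le r$ and Assumption~\ref{ass:growth} holds with known
$K$, rule \eqref{rule:P} gives at most $C(r^3/p^2+Kr^2/p)L$ active rounds.
\item[(ii)] If $2\le p\le r$, rule \eqref{rule:F} gives at most
$Cr^2(r+\log(L/\delta))L/p$ active rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $\bm B^\top\bm M$ is a standard Gaussian $r\times r$ matrix, so
$\PP(\|(\bm B^\top\bm M)^{-1}\|>s)\le2.35\sqrt r/s$ for all $s>0$ \cite{sst}.
Together with Markov's inequality for its Frobenius norm, this shows that the
matrix and its inverse both have norm at most $Cr/\delta$ with probability at
least $1-\delta/3$. Condition on such an $\bm M$. The embedded samples satisfy
Assumption~\ref{ass:samples} with starting point $\bm0$, with
$(\bm B^\top\bm M)^{-1}\bm B^\top(\bm x^*-\bm x_0)$ in place of $\bm x^*$, and
with constants $G':=CrG/\delta$ and $R':=CrR/\delta$. The constant $K$ is
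unchanged.

Run RSEM with radius $2R'$. In iteration $k$, choose $\sigma$ from
Proposition~\ref{prop:model} with $\delta'=\delta/(3(k+2)^2)$. Consider the run
in which any inaccurate $\widehat{\bm g}_k$ is replaced by
$\bm A_k^\top\bm g_k$. It agrees with the actual run with probability at least
$1-\delta/3$. It satisfies Assumption~\ref{ass:cuts} for a ball of radius
$\epsilon/(8G')$, because the base point $\bm z$ can be drawn before $\bm U_k$.
Apply Theorem~\ref{thm:P} with ratio $3K$, or Theorem~\ref{thm:F}, with failure
probability $\delta/3$.
\end{proof}

\begin{remark}
For a deterministic objective $f$, rule \eqref{rule:F} does not need the optimal
value $f^*$. If every round is treated as active, the run agrees with the run for
$F_t=f-f^*$ until the first $\epsilon$-optimal iterate. Part~(ii) then bounds the
index of that iterate.
\end{remark}

\section{Effect of the subspace dimension}\label{sec:lower}

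We now show that the dependence on $p$ in Theorem~\ref{thm:samples}(i) cannot be
improved by other sampling rules, richer models, or more memory.

\subsection{Problems and methods}

Fix $n\ge r$. The class $\mathcal L(r,\kappa)$ consists of the consistent
least-squares problems
\begin{equation*}
F(\bm x;\bm a)=(\bm a^\top(\bm x-\bm x^*))^2,\qquad
\bm a\sim\mathcal N(\bm0,\bm\Sigma),\qquad
f(\bm x)=\|\bm x-\bm x^*\|_{\bm\Sigma}^2,
\end{equation*}
for which $\bm\Sigma$ has rank at most $r$, its nonzero eigenvalues lie in
$[1,\kappa]$, and $f(\bm0)\le1$. Samples in different rounds are independent.

\begin{definition}
In each round, a \emph{$p$-dimensional subspace method} chooses an affine
subspace of dimension at most $p$, using earlier observations and independent
randomness. It then observes the entire restriction of the new sample to that
subspace. Let $T^*(r,\kappa,p)$ be the least number of rounds after which some
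such method, on every problem in $\mathcal L(r,\kappa)$, outputs a point with
$f\le1/5$ with probability at least $1/2$.
\end{definition}

This definition allows quadratic models, line searches, and ratio tests within
the subspace. It also allows directions to be retained between rounds, as in the
longest-axis heuristic of \cite{retro}.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c,C,r_0>0$ such that, for $n\ge r\ge r_0$,
$\kappa\ge r^{10}$, and $4\le p\le r/10$,
\begin{equation*}
c\,\frac{r^3}{p^2}\log\kappa\le T^*(r,\kappa,p)\le C\,\frac{r^3}{p^2}\log\kappa .
\end{equation*}
RSEM attains the upper bound with at most $p+1$ evaluations per round. The lower
bound also holds for $1\le p\le3$.
\end{theorem}

The hard problems have a narrow valley of unknown orientation, as in \cite{rh}.
Let
\begin{equation*}
d:=\lfloor r/2\rfloor,\qquad q:=p+1,\qquad\mu:=\sqrt\kappa/16 .
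\end{equation*}
Then $\mu\ge d^5$, and $d-q-1\ge d/2$ for large $r_0$. Write
$(\bm y,\bm z)\in\RR^d\times\RR^d$ for the first $2d$ coordinates of $4\bm x$.
Draw $\bm W\in\RR^{d\times d}$ with independent $\mathcal N(0,1/d)$ entries, and
independently draw $\bm v$ uniformly from the unit sphere of $\RR^d$. Define the
samples by
\begin{equation}\label{eq:instance}
\bm a^\top(\bm x-\bm x^*)=\mu\bm\xi^\top(\bm z-\bm W\bm y)
+\bm\xi'^\top(\bm y-\bm v),
\end{equation}
where $\bm\xi$ and $\bm\xi'$ are independent standard Gaussian vectors. Then
$f(\bm x)=\mu^2\|\bm z-\bm W\bm y\|^2+\|\bm y-\bm v\|^2$ and $f(\bm0)=1$. If
$\|\bm W\|\le3$, the map $(\bm y,\bm z)\mapsto(\bm y,\mu(\bm z-\bm W\bm y))$ has
singular values in $[1/4,4\mu]$, so the problem belongs to
$\mathcal L(r,\kappa)$. The probability of this event tends to one as
$d\to\infty$.

\subsection{Information gained in one round}

Fix a method and condition on its internal randomness. The
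$(\bm y,\bm z)$-projection of its subspace in round $t$ lies in the affine hull
of $q$ affinely independent points. Collect their coordinates in
$\bm Y_t,\bm Z_t\in\RR^{d\times q}$. We give the method the vector
$\bm o_t\in\RR^q$ of signed residuals \eqref{eq:instance} at these points, which
determines the restricted sample. Given $\bm W$, $\bm v$, and the past, we have
$\bm o_t\sim\mathcal N(\bm0,\bm\Gamma_t)$, where
\begin{equation}\label{eq:gamma}
\bm R_t:=\bm Z_t-\bm W\bm Y_t,\qquad
\bm\Gamma_t:=\mu^2\bm R_t^\top\bm R_t
+(\bm Y_t-\bm v\bm1^\top)^\top(\bm Y_t-\bm v\bm1^\top).
\end{equation}

We first check regularity. Suppose that $\bm v\notin\col(\bm Y_t)$. Then
$\|(\bm Y_t-\bm v\bm1^\top)\bm c\|$ controls both $\|\bm Y_t\bm c\|$ and
$|\bm1^\top\bm c|$. Also,
$\|\bm Z_t\bm c\|\le\|\bm R_t\bm c\|+\|\bm W\|\|\bm Y_t\bm c\|$. By affine
independence, $\bm\Gamma_t\succ0$ for every $\bm W$, and $\|\bm\Gamma_t^{-1}\|$
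grows at most quadratically in $\bm W$. By induction on $t$, the law of $\bm v$
given the past observations is absolutely continuous on the sphere, so
$\bm v\notin\col(\bm Y_t)$ almost surely.

Let $\mathcal G_t$ be generated by $\bm v,\bm o_0,\ldots,\bm o_{t-1}$, and let
$\pi_t$ be the conditional density of $\bm W$ given $\mathcal G_t$. By the
preceding paragraph, $\pi_t$ is smooth and positive, it has Gaussian tails, and
its logarithmic gradient grows at most polynomially. Define the $d\times d$
matrices
\begin{equation*}
\bm\Theta_t:=\nabla\log\pi_t(\bm W),\qquad
\bm J_t:=\EE[\bm\Theta_t^\top\bm\Theta_t\mid\mathcal G_t],\qquad
\bm E_t:=\bm Y_t\bm R_t^+ .
\end{equation*}
The matrix $\bm J_t$ measures what is known about the valley. The matrix
$\bm E_t$ is large when a linear combination of the query points lies close to
the valley relative to its length. The next lemma bounds the second quantity by
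the first. Its proof is the usual divergence argument for Hardy's inequality.

\begin{lemma}\label{lem:hardy}
Let $\bm H\succ0$ be $\mathcal G_t$-measurable with $\bm H\succeq\bm J_t$. Then,
almost surely, $\bm Y_t=\bm E_t\bm R_t$ and
\begin{equation*}
\EE[\tr(\bm H^{-1}\bm E_t\bm E_t^\top)\mid\mathcal G_t]\le\frac q{(d-q-1)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
We drop the index $t$ and take all expectations under $\pi_t$. For $\tau>0$, set
\begin{equation*}
\bm N:=(\bm R^\top\bm R+\tau\bm I)^{-1},\qquad
\varphi:=\tr(\bm H^{-1}\bm Y\bm N\bm Y^\top),\qquad
\bm X(\bm W):=\bm R\bm N\bm Y^\top\bm H^{-1}.
\end{equation*}
The derivative of $\bm X$ in the direction $\bm D\in\RR^{d\times d}$ is
\begin{equation*}
-(\bm I-\bm R\bm N\bm R^\top)\,\bm D\,(\bm Y\bm N\bm Y^\top\bm H^{-1})
+(\bm R\bm N\bm Y^\top)\,\bm D^\top(\bm R\bm N\bm Y^\top\bm H^{-1}).
\end{equation*}
The linear maps $\bm D\mapsto\bm P\bm D\bm Q$ and
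$\bm D\mapsto\bm P\bm D^\top\bm Q$ have traces $\tr\bm P\tr\bm Q$ and
$\tr(\bm P^\top\bm Q)$. Since $\tr(\bm R\bm N\bm R^\top)\le q$ and
$\bm N\bm R^\top\bm R\bm N\preceq\bm N$, we obtain
\begin{equation*}
-\operatorname{div}\bm X\ge(d-q-1)\varphi,\qquad
\|\bm X\bm H^{1/2}\|_F^2\le\varphi .
\end{equation*}

Let $\bm\Pi$ be the orthogonal projector onto $\col(\bm H^{-1/2}\bm Y)$. It does
not depend on $\bm W$, it has rank at most $q$, and
$\bm X\bm H^{1/2}=\bm X\bm H^{1/2}\bm\Pi$. Integration by parts and the
Cauchy--Schwarz inequality give
\begin{align*}
(d-q-1)\EE\varphi\le\EE\tr(\bm X^\top\bm\Theta)
&\le(\EE\varphi)^{1/2}\bigl(\EE\|\bm\Theta\bm H^{-1/2}\bm\Pi\|_F^2\bigr)^{1/2}\\
&=(\EE\varphi)^{1/2}\bigl(\tr(\bm\Pi\bm H^{-1/2}\bm J\bm H^{-1/2})\bigr)^{1/2}
\le(q\,\EE\varphi)^{1/2}.
\end{align*}
Thus $\EE\varphi\le q/(d-q-1)^2$. Let $\tau\downarrow0$ and use monotone
convergence. The limit of $\varphi$ is finite only if
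$\ker\bm R\subseteq\ker\bm Y$. In that case $\bm Y=\bm E\bm R$, and the limit is
$\tr(\bm H^{-1}\bm E\bm E^\top)$.
\end{proof}

Let $\bm\Lambda_t:=\sum_{s<t}\bm E_s\bm E_s^\top$. Its log-determinant can grow,
on average, only at a rate of order $q^2/d^2$. This matches the rate $\beta^2$ in
the proof of Lemma~\ref{lem:volume}.

\begin{lemma}\label{lem:information}
For every $T$, we have
$\EE\log\det(\bm I+d^{-2}\bm\Lambda_T)\le d\log2+8Tq^2/d^2$.
\end{lemma}

\begin{proof}
Put $\bm\zeta:=\bm\Gamma_t^{-1/2}\bm o_t$, which is standard Gaussian given
$\bm W$ and $\mathcal G_t$. Differentiating the Gaussian log-likelihood in
$\bm W$ gives
\begin{equation*}
\bm\Theta_{t+1}-\bm\Theta_t
=-\mu^2\bm R_t\bm\Gamma_t^{-1/2}(\bm\zeta\bm\zeta^\top-\bm I)
\bm\Gamma_t^{-1/2}\bm Y_t^\top .
\end{equation*}
This increment has mean zero given $\bm W$ and $\mathcal G_t$. We have
$\|\mu\bm R_t\bm\Gamma_t^{-1/2}\|\le1$ by \eqref{eq:gamma}, and
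$\EE(\bm\zeta\bm\zeta^\top-\bm I)^2=(q+1)\bm I$. Using also
$\bm Y_t=\bm E_t\bm R_t$, we find
\begin{align*}
\EE[\bm J_{t+1}\mid\mathcal G_t]
&\preceq\bm J_t+(q+1)\,\EE[\mu^2\bm Y_t\bm\Gamma_t^{-1}\bm Y_t^\top\mid\mathcal G_t]\\
&\preceq\bm J_t+(q+1)\,\EE[\bm E_t\bm E_t^\top\mid\mathcal G_t].
\end{align*}

Define $\bm H_t:=d^2\bm I+\bm J_t+\EE[\bm\Lambda_t\mid\mathcal G_t]$. Since
$\bm\Theta_0=-d\bm W$, we have $\bm H_0=2d^2\bm I$. Moreover,
\begin{equation*}
\EE[\bm H_{t+1}\mid\mathcal G_t]
\preceq\bm H_t+(q+2)\,\EE[\bm E_t\bm E_t^\top\mid\mathcal G_t].
\end{equation*}
By Lemma~\ref{lem:hardy} and induction, all these matrices are almost surely
finite. Concavity of $\log\det$ and Lemma~\ref{lem:hardy} with $\bm H=\bm H_t$
give
\begin{equation*}
\EE[\log\det\bm H_{t+1}\mid\mathcal G_t]
\le\log\det\bm H_t+\frac{q(q+2)}{(d-q-1)^2}
\le\log\det\bm H_t+\frac{8q^2}{d^2}.
\end{equation*}
Sum over $t$, use $\bm H_T\succeq d^2\bm I+\EE[\bm\Lambda_T\mid\mathcal G_T]$,
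and apply Jensen's inequality.
\end{proof}

\subsection{Matching bounds}

It remains to show that a method cannot locate $\bm v$ until it has found a
constant fraction of the directions of the valley.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Let $T\le10^{-4}d^3q^{-2}\log\mu$. This covers all
$T\le cr^3p^{-2}\log\kappa$ if $c$ is small enough. Below, $o(1)$ denotes a
quantity that tends to zero as $d\to\infty$, uniformly in the other parameters
and in the method.

\emph{Few directions are found.} We build increasing subspaces
$\mathcal U_t\subseteq\RR^d$ with orthogonal projectors $\bm P_t$, starting from
$\mathcal U_{-1}=\{\bm0\}$. In round $t$, take the right singular vectors
$\bm r_i$ of $(\bm I-\bm P_{t-1})\bm E_t$ whose singular values exceed
$\sqrt\mu$. Add the vectors $\bm E_t\bm r_i$ to $\mathcal U_{t-1}$ to obtain
$\mathcal U_t$. Then
\begin{equation}\label{eq:residual}
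\|(\bm I-\bm P_t)\bm E_t\|\le\sqrt\mu ,
\end{equation}
and $\mathcal U_t$ depends only on $\bm W$ and the queries up to round $t$.

Let $m:=\dim\mathcal U_{T-1}$, and let $\bm V$ have the $m$ added vectors as its
columns. The $\bm r_i$ in each round are orthonormal, so
$\bm V\bm V^\top\preceq\bm\Lambda_T$. Each column is at distance more than
$\sqrt\mu$ from the span of the preceding ones, so
$\det(\bm V^\top\bm V)\ge\mu^m$. Therefore
\begin{equation*}
\det(\bm I+d^{-2}\bm\Lambda_T)\ge(\mu/d^2)^m\ge\mu^{m/2}.
\end{equation*}
Lemma~\ref{lem:information} gives $\EE m\le d/100$ for large $r_0$, and hence
$\PP(m>d/4)\le1/25$.

\emph{The other directions have little effect.} Define a second law $\PP'$ for
$(\bm W,\bm v,\bm o_0,\ldots,\bm o_{T-1})$. It has the same prior, but the
covariance of $\bm o_t$ is
\begin{equation*}
\bm\Gamma_t':=\mu^2\bm R_t^\top\bm R_t
+(\bm P_t\bm Y_t-\bm v\bm1^\top)^\top(\bm P_t\bm Y_t-\bm v\bm1^\top).
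\end{equation*}
By Lemma~\ref{lem:hardy} and \eqref{eq:residual}, $\PP$-almost surely and for
every $\bm c\in\RR^q$,
\begin{equation*}
\bigl|\|\bm c\|_{\bm\Gamma_t'}-\|\bm c\|_{\bm\Gamma_t}\bigr|
\le\|(\bm I-\bm P_t)\bm Y_t\bm c\|
\le\sqrt\mu\,\|\bm R_t\bm c\|
\le\mu^{-1/2}\|\bm c\|_{\bm\Gamma_t}.
\end{equation*}
All eigenvalues of $(\bm\Gamma_t')^{-1}\bm\Gamma_t$ are thus within
$C\mu^{-1/2}$ of one. The chain rule for the Kullback--Leibler divergence gives
\begin{equation*}
\mathrm{KL}(\PP\,\|\,\PP')\le\frac{CTq}{\mu}\le\frac{Cd^3\log\mu}{\mu}=o(1).
\end{equation*}
By Pinsker's inequality, the two laws have total variation distance $o(1)$.

\emph{The output is far from $\bm v$.} Let $\widehat{\bm x}$ be the output and
$\widehat{\bm y}$ its $\bm y$-component. Let $\bm P$ project onto the span of
$\mathcal U_{T-1}$ and $\widehat{\bm y}$. Then
\begin{equation*}
f(\widehat{\bm x})\ge\|\widehat{\bm y}-\bm v\|^2\ge1-\|\bm P\bm v\|^2 .
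\end{equation*}
Because $\|\bm v\|=1$, the matrix $\bm\Gamma_t'$ depends on $\bm v$ only through
$\bm P_t\bm v$. Under $\PP'$, the process can therefore be generated by revealing
coordinates of $\bm v$ along orthonormal directions, each chosen as a function of
$\bm W$, independent noise, and the coordinates already revealed. By rotational
invariance, these coordinates have the law of the leading coordinates of a
uniform unit vector. If $m\le d/4$, at most $d/2$ of them enter
$\|\bm P\bm v\|^2$. The sum of the squares of the first $\lfloor d/2\rfloor$
coordinates has mean at most $1/2$ and variance $o(1)$. Hence
\begin{equation*}
\PP'\bigl(m\le d/4,\ \|\bm P\bm v\|^2\ge4/5\bigr)=o(1).
\end{equation*}

Combining the three steps gives $\PP(f(\widehat{\bm x})\le1/5)\le1/25+o(1)$.
This remains true after averaging over the randomness of the method and
conditioning on $\|\bm W\|\le3$. For large $r_0$, the method therefore succeeds
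with probability less than $1/2$ on some problem in $\mathcal L(r,\kappa)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
We may take $\bm x^*\in\col(\bm\Sigma)$, so that $\|\bm x^*\|\le1$. Run RSEM with
rule \eqref{rule:P} and subspace dimension $p-1$ on the square roots
$|\bm a^\top(\bm x-\bm x^*)|$ of the samples. Use $\bm x_0=\bm0$, $R=1$,
$G=\kappa$, $K=1$, $\epsilon=1/5$, and $\delta=1/10$. Its $p+1$ evaluation points
can be chosen before the sample is seen, so this is a $p$-dimensional subspace
method. Let $N_0\le Cr^3p^{-2}\log\kappa$ be the integer part of the bound in
Theorem~\ref{thm:samples}(i). Run $T:=20N_0$ rounds, and output the current point
of a uniformly random round.

If samples with $\|\bm a\|>\kappa$ are replaced by zero, the hypotheses of
Theorem~\ref{thm:samples}(i) hold. Since $\EE\|\bm a\|^2\le r\kappa$, a
replacement occurs with probability at most $Tr/\kappa$, which is at most $1/20$
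for large $r_0$. The expected fraction of active rounds is thus at most
$1/20+1/10+1/20=1/5$. A round that starts at a point with $f>1/5$ is active with
probability at least $\PP(|\mathcal N(0,1)|>5^{-1/2})>3/5$. Hence the output has
$f>1/5$ with probability at most $1/3$.
\end{proof}

\begin{remark}
The last proof uses only the bound on the number of active rounds. Consequently,
when $r\ge r_0$, $p\le r/10$, and $GR/\epsilon\ge5r^{10}$, every
$p$-dimensional subspace method has a worst-case bound of at least
$cr^3p^{-2}\log(GR/\epsilon)$ active rounds at confidence $9/10$, even for $K=1$.
At this confidence and in this range, Theorem~\ref{thm:samples}(i) is optimal up
to a constant for $p\ge3$ and $K\le r/p$. Theorem~\ref{thm:samples}(ii) is optimal
for bounded $p$ when $\log L\le r$. The one extra dimension used by the base
point $\bm z$ affects only the constants.
\end{remark}

\begin{remark}
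For every $p$ and large $r$, we also have $T^*(r,\kappa,p)\ge r/3$. To see this,
let $\bm\Sigma$ be a projector of rank $r$, and let $\bm x^*$ be a uniform unit
vector in its range. Each sample reveals at most one new coordinate of $\bm x^*$,
and the last step of the lower bound applies. Now charge $p+1$ evaluations for
each round. Under the hypotheses of Theorem~\ref{thm:sharp}, the optimal cost is
$\Theta(r^3p^{-1}\log\kappa)$, while for larger $p$ it is at least $pr/3$. Up to
a factor of order $\log\kappa$, the cost is therefore minimized by taking $p$
proportional to $r$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that metric-guided sampling, a contraction within the subspace, and a
global expansion suffice to solve Lipschitz convex problems whose samples have a
common minimizer and known optimal values. The number of active rounds depends on
the rank instead of the ambient dimension, and only logarithmically on accuracy
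and conditioning. Under a growth condition with bounded constant, this number
falls quadratically with the subspace dimension. For ill-conditioned consistent
least squares, in the range of Theorem~\ref{thm:sharp}, no subspace method does
better by more than a constant factor. For general convex samples, the optimal
number of rounds lies between the orders $r^3/p^2$ and $r^3/p$, up to logarithms,
and we have not determined it. It is also open whether a similar law holds on
deterministic objectives for methods whose only memory is an ellipsoid.

\end{document}
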